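# Probability matching to all orders in nonparametric competing risks models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein–von Mises theorem makes credible intervals asymptotically valid, but does not say how accurate they can be. We study this question for right-censored competing risks data in the fully nonparametric model. Fix a Dirichlet process prior with non-atomic base measure, and a countable set of times in a bounded window. We construct one proper prior, free of the data and of the sample size, whose density with respect to the Dirichlet prior is as close to one as desired. For each cause, each of the chosen times and each level, its one-sided credible bound for the cumulative incidence has coverage error $O(n^{-r})$ for every $r$. The true distribution must have continuous observed times, positive probability of remaining at risk beyond the window, and failure subdensities bounded below on the window. There must also be an interval, before the time considered, on which censoring and all causes have conditional probabilities bounded away from zero. No smoothness of the hazards is needed, and the constants depend on the true distribution. The proof includes Edgeworth expansions of every order for the Aalen–Johansen estimator.

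*MSC:* 62F15, 62G20, 62N02, 62E20

*Keywords:* Bayesian nonparametrics; Bernstein–von Mises theorem; Competing risks; Dirichlet process; Edgeworth expansion; Probability matching prior

## 1. Introduction

Bernstein–von Mises (BvM) theorems are the usual frequentist justification of Bayesian event history analysis. Kim and Lee (2004) proved one for neutral to the right priors, and Castillo and van der Pas (2021) did so for priors on the hazard rate. De Blasi and Hjort (2009) treated competing risks. They combined the beta process of Hjort (1990) with a Jeffreys prior for the parameters of the cause-specific conditional probabilities, and showed that credible intervals for cumulative incidence functions (CIF) have the right limiting coverage. Such a theorem cannot distinguish between the priors it covers. In their simulation, 95% intervals at $n=30$ had coverage between 0.84 and 0.93, depending on the concentration of the prior. One would like to know how accurate posterior inference on a CIF can be made by the choice of prior.

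For parametric models this is the theory of probability matching priors, and its conclusions are restrictive. In a regular one-parameter model, Jeffreys' prior is the only smooth prior whose one-sided bounds have coverage error $O(n^{-1})$. The error is $o(n^{-1})$ only if the skewness of the score is constant (Welch and Peers, 1963). With several parameters the prior must solve a partial differential equation (Peers, 1965), and the equations for different targets need not be compatible (Datta, 1996). See Datta and Mukerjee (2004). Censoring leads to data-dependent priors (Sweeting, 2001). Exact matching priors exist for certain credible sets on compact parameter spaces (Duanmu et al., 2020), but they depend on the sample size and the level.

Less is known in infinite dimensions. Weng (1989) studied the Bayesian bootstrap to second order, while Yang et al. (2015) and Rosa (2026) bounded the error in the semiparametric BvM theorem. For the standard empirical-type likelihoods for a mean, no data-free prior in the class of Fang and Mukerjee (2006) achieves error $o(n^{-1/2})$. Mukerjee (2008) reached $O(n^{-3/2})$ with a data-dependent prior. On the sampling side, the Edgeworth expansions for censored data that we know of are of low order (Babu, 1991; Lai and Wang, 1993; Chen and Lo, 1996).

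In this paper we show that the nonparametric competing risks model has no barrier of the Welch–Peers type. Under conditions (A)–(C) of Section 2, a single fixed prior gives coverage error smaller than every power of $n$, for all causes and all times in a prescribed countable set. Its density with respect to a given Dirichlet prior is uniformly close to one. We are not aware of an earlier data-free prior with matching to all orders in an infinite-dimensional model.

Two ideas are involved. The first is that a draw from a Dirichlet posterior carries its own record of the sample. Its squared atoms reveal the sample size approximately, and provide a second perturbation of the empirical distribution. A fixed prior can use these to imitate data-dependent corrections like those of Mukerjee (2008), so that differential equations are replaced by an algebraic recursion.

The second idea concerns the Aalen–Johansen estimator. It depends only on the order of the failure and censoring types, so it is discrete, and the usual smoothing arguments do not reach arbitrary order. We obtain smoothing at every polynomial scale by exchanging short Thue–Morse patterns of failures and censorings.

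## 2. Nonparametric competing risks models

We observe $X=(T,D)\in\mathcal X=(0,\infty)\times\{0,\dots,k\}$, where $T$ is the time of failure or censoring, $D\ge1$ is the cause of failure, and $D=0$ indicates censoring. The parameter is the law $Q$ of $X$. The data are i.i.d. from $Q_{\rm tr}$, with empirical distribution $Q_n$. For a finite measure $\mu$ on $\mathcal X$, of total mass $|\mu|$, put $y(s)=\mu(T\ge s)$ and, with $0/0=0$,

$$
dA_j(s)=\frac{\mu(ds,j)}{y(s)},\qquad S(t)=\prod_{(0,t]}\Big(1-\sum_{j\ge1}dA_j\Big),\qquad P_j(t;\mu)=\int_{(0,t]}S(s-)\,dA_j(s). \tag{1}
$$

Under independent censoring $P_j(t;Q_{\rm tr})$ is the CIF of cause $j$, and $P_j(t;Q_n)$ is the Aalen–Johansen estimator. We fix $\tau<\infty$, consider $t\le\tau$, and write $p_j(s)=Q_{\rm tr}(D=j\mid T=s)$. The conditions are as follows.

(A) $T$ has a continuous distribution and $Q_{\rm tr}(T>\tau)>0$.

(B) For some $\kappa>0$, the measures $Q_{\rm tr}(ds,j)$, $j=1,\dots,k$, dominate $\kappa\,ds$ on $(0,\tau]$.

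(C) For the time $t$ considered, there is an open interval $I\subset(0,t)$ with $Q_{\rm tr}(T\in I)>0$ on which $p_0,\dots,p_k$ are bounded away from zero.

They hold, for instance, under independent censoring when all cause-specific hazards and the censoring hazard are positive and continuous on $[0,\infty)$. This includes the simulation design of De Blasi and Hjort (2009).

Throughout, $\varepsilon=n^{-1/2}$, and $O(n^{-\infty})$ means $O(n^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\infty})$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

We need a class of functionals that is closed under the operations of higher-order asymptotics. A *kernel* is a measurable function $h(\mu;x_1,\dots,x_a)$; if $a=0$ it is a functional. Its derivative $h'(\mu;\cdot,x)$ is the right derivative at zero of $s\mapsto h(\mu+s\delta_x;\cdot)$. We require derivatives of all orders, satisfying

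$$
h^{(m)}(\mu+\nu)-h^{(m)}(\mu)=\int_0^1\!\!\int h^{(m+1)}(\mu+s\nu;\cdot,x)\,\nu(dx)\,ds
$$

along segments in the domain. The kernel is *globally smooth* if it is defined for all $\mu$ and each $h^{(m)}$, $m\ge0$, is bounded by a polynomial in $|\mu|$.

Let $\mathcal U(\eta)=\{\mu:\eta<|\mu|<1/\eta,\ \mu(T>\tau)>\eta\}$. The functional $\psi=P_j(t;\cdot)$ has all derivatives bounded on $\mathcal U(\eta)$. To see this, expand the product integral in its Peano series (Gill and Johansen, 1990). The term with $a$ integrations is an integral over strictly ordered times of a product of factors $1/y$. For $a\ge m$ its $m$th derivative is bounded by $C^a a^m/(a-m)!$, which is summable.

The influence function of $\psi$ is $g(\mu;x)=|\mu|\psi'(\mu;x)$. It has $\mu$-integral zero, because $\psi$ is homogeneous of degree zero. For a finite family $J$ of CIF functionals, let $\Sigma_J(\mu)$ be the covariance matrix of their influence functions under $\mu/|\mu|$. For a single functional we write $\sigma^2(\mu)$. Put

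$$
\mathcal U_J(\eta)=\{\mu\in\mathcal U(\eta):\det\Sigma_J(\mu)>\eta\}.
$$

A kernel is *$J$-smooth* if it and all its derivatives are bounded on each $\mathcal U_J(\eta)$. The class of such kernels grows with $J$, by Fischer's determinant inequality, and contains the entries of $\Sigma_J^{-1}$ and the reciprocal standard deviations. It is closed under sums, products, differentiation, identification of variables, the substitution $\mu\mapsto\mu/|\mu|$, and integration of a variable against $\mu$ or a fixed finite measure.

Multiplying a $J$-smooth kernel by $C^\infty$ cutoff functions of $|\mu|$, $\mu(T>\tau)$ and $\det\Sigma_J$ gives a globally smooth kernel that agrees with it on a given $\mathcal U_J(\eta)$. We call this *localization*. For $\psi$ itself only the first two cutoffs are used.

When $t$ is fixed, a kernel is *invariant* if it is unchanged when $\mu$ and the $x_i$ are transformed by an increasing homeomorphism of the time axis that fixes $[t,\infty)$ pointwise. The functional $P_j(t;\cdot)$ is invariant. All the operations above, except integration against a fixed measure, preserve invariance.

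Finally we record a variance bound. Let $Q$ satisfy (A), let $f$ be bounded, and consider the functional $\sum_{j\ge1}\int_0^\tau f(s,j)\,dP_j(s)$. Its influence function has variance

$$
\sum_{j\ge1}\int_0^\tau\{f(s,j)-\bar f(s)\}^2\frac{S(s)}{y(s)}\,dP_j(s),\qquad \bar f(s)=\frac1{S(s)}\sum_{j\ge1}\int_s^\tau f\,dP_j;
$$

compare Andersen et al. (1993, Section IV.4). Replacing $S/y\ge1$ by one gives $\sum\int f^2dP_j-(\sum\int f\,dP_j)^2$. By the Cauchy–Schwarz inequality, the variance is therefore at least

$$
Q(T>\tau)\sum_{j\ge1}\int_0^\tau f(s,j)^2\,Q(ds,j). \tag{2}
$$

The paper continues as follows. Section 3 gives the frequentist expansions, Section 4 introduces the priors, and Section 5 contains the matching theorem. The longer proofs are in Section 6, and Section 7 discusses the scope of the results.

## 3. Higher-order asymptotics for the Aalen–Johansen estimator

Fix $\psi=P_j(t;\cdot)$. In this section, smooth means $\{\psi\}$-smooth. Statistics are set to zero where they are undefined.

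**Theorem 1.** *Assume* (A) *and* (C). *Let $c_1,\dots,c_r$, $r\ge0$, be invariant smooth functionals and put $\Psi_n=\psi+\sum_{q\le r}\varepsilon^qc_q$. Then $\sigma=\sigma(Q_{\rm tr})>0$ and, for every $K$,*

$$
\sup_x\Big|\Pr\big\{\sqrt n\,[\Psi_n(Q_n)-\Psi_n(Q_{\rm tr})]\le\sigma x\big\}-\Phi(x)-\phi(x)\sum_{1\le q<K}\varepsilon^qe_q(x)\Big|=O(\varepsilon^K).
$$

*The $e_q$ are polynomials. Their coefficients are invariant smooth functionals evaluated at $Q_{\rm tr}$, and $e_q$ depends only on $\psi,c_1,\dots,c_q$. The bound is uniform over families of $c_q$ with common bounds on their derivatives.*

The case $r=0$ is the Aalen–Johansen estimator, and for $k=1$ the Kaplan–Meier estimator. Some condition like (C) is needed: without censoring the estimator is a binomial proportion, and the statement fails for $K\ge2$.

The expansion can be inverted in the manner of Hall (1983) and Withers (1983).

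**Corollary 1.** *There are polynomials $c_q(z;\cdot)$ in $z$, $q\ge1$, with invariant smooth coefficients and $c_1=z\sigma$, such that*

$$
\Psi_{n,r}(z)=\psi(Q_n)+\sum_{q=1}^r\varepsilon^qc_q(z;Q_n) \tag{3}
$$

*satisfies $\Pr\{\psi(Q_{\rm tr})\le\Psi_{n,r}(z)\}=\Phi(z)+O(\varepsilon^r)$. This holds for every $r\ge1$ and every $Q_{\rm tr}$ satisfying* (A) *and* (C), *uniformly for bounded $z$.*

## 4. Bayesian inference

Let $\Pi_0$ be the Dirichlet process prior for $Q$ with finite, nonzero, non-atomic base measure $\alpha$ (Ferguson, 1973). Under $\Pi_0$ the cumulative overall hazard is a beta process. The posterior is a Dirichlet process with base measure $\alpha+nQ_n$, so it is the law of

$$
Q=\frac{\sum_{i\le n}E_i\delta_{X_i}+G}{\sum_{i\le n}E_i+|G|}. \tag{4}
$$

Here the $E_i$ are standard exponential, $G$ is a gamma process with base measure $\alpha$, and all are independent. We consider priors $d\Pi\propto w\,d\Pi_0$, with $w$ bounded above and away from zero. The posterior of $\Pi$ is the law of (4) reweighted by $w(Q)$, and we always use this version.

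Let $\psi_1,\psi_2,\dots$ be the functionals $P_{j_l}(t_l;\cdot)$ for distinct pairs $(j_l,t_l)$ with $0<t_l\le\tau$. Denote their influence functions by $g_l$ and their standard deviations by $\sigma_l$. A subscript $m$ on $\Sigma$ or $\mathcal U$ refers to the family $\{\psi_1,\dots,\psi_m\}$. For a discrete probability measure $Q$ define

$$
N=\frac2{\sum_xQ\{x\}^2},\qquad Q^{(2)}=\frac{\sum_xQ\{x\}^2\delta_x}{\sum_xQ\{x\}^2},\qquad U_l=\sqrt N\int g_l(Q;x)\,Q^{(2)}(dx).
$$

These are functions of the parameter alone. Under (4), however, $N$ is close to $n$, and $U_l$ is approximately normal and correlated with $\sqrt n\{\psi_l(Q)-\psi_l(Q_n)\}$. Our weights are assembled from *tilts*

$$
W=1+\sum_{q\ge1}N^{-q/2}H_q(U;Q,s),\qquad s=\log N-L. \tag{5}
$$

The sum is finite, $L$ is a constant, and each $H_q$ is a polynomial in finitely many $U_l$. Its coefficients are functions of $(Q,s)$ whose mixed derivatives of all orders are bounded on each $\mathcal U_J(\eta)\times\mathbb R$, for some finite $J$.

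The next result says that such weights can produce any prescribed higher-order behaviour of the posterior quantiles.

**Theorem 2.** *For each $l$ let $c_{l,q}(z;\cdot)$, $q\ge1$, be polynomials in $z$ with $\{\psi_l\}$-smooth coefficients and $c_{l,1}=z\sigma_l$. Define $\Psi_{l,n,r}(z)$ as in* (3). *For every $\zeta\in(0,1)$ there is a prior $\Pi$ with $1-\zeta\le d\Pi/d\Pi_0\le1+\zeta$ and the following property. If $Q_{\rm tr}$ satisfies* (A) *and* (B), *then for all fixed $l$, $r$ and $z_0$, w.o.p.,*

$$
\sup_{|z|\le z_0}\big|\Pi\{\psi_l(Q)\le\Psi_{l,n,r}(z)\mid\text{data}\}-\Phi(z)\big|\le\varepsilon^{r-1}, \tag{6}
$$

*and the posteriors of $\Pi$ and $\Pi_0$ are within total variation distance $n^{-1/4}$.*

## 5. Probability matching theorem

For $\psi=P_j(t;\cdot)$, let $\bar\psi_n(\gamma)=\inf\{x:\Pi(\psi\le x\mid\text{data})\ge\gamma\}$ be the posterior $\gamma$-quantile.

**Theorem 3.** *Fix $\alpha$, a countable set $\mathcal T\subset(0,\tau]$ and $\zeta\in(0,1)$. There is a prior $\Pi$, depending only on these and on $\tau$, with*

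$$
1-\zeta\le\frac{d\Pi}{d\Pi_0}\le1+\zeta,
$$

*such that, for every cause $j$, every $t\in\mathcal T$, every $\gamma\in(0,1)$ and every $Q_{\rm tr}$ satisfying* (A)–(C),

$$
\Pr\{P_j(t;Q_{\rm tr})\le\bar\psi_n(\gamma)\}=\gamma+O(n^{-\infty}). \tag{7}
$$

*The same holds with strict inequality inside the probability. Moreover, w.o.p.,*

$$
\bar\psi_n(\gamma)=\psi(Q_n)+n^{-1/2}\sigma(Q_n)\Phi^{-1}(\gamma)+O(n^{-1}),
$$

*and the posteriors of $\Pi$ and $\Pi_0$ are within total variation distance $n^{-1/4}$.*

Thus lower bounds, upper bounds and equal-tailed intervals all have coverage error $O(n^{-\infty})$. To first order the intervals are as short as the efficient Wald intervals, and $\Pi$ inherits the BvM theorems that hold for $\Pi_0$.

**Proof.** We may enlarge $\mathcal T$ so that it is infinite. Enumerate the pairs $(j,t)$, and apply Theorem 2 to the polynomials of Corollary 1. Fix $r\ge3$ and put $z_\pm=\Phi^{-1}(\gamma\pm2\varepsilon^{r-1})$. By (6), w.o.p.,

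$$
\Psi_{n,r}(z_-)<\bar\psi_n(\gamma)\le\Psi_{n,r}(z_+).
$$

Corollary 1 shows that both coverage probabilities are $\gamma+O(\varepsilon^{r-1})$. The prior does not depend on $r$, so (7) follows. The same display gives the expansion of $\bar\psi_n(\gamma)$, because the $c_q(z;Q_n)$ are bounded w.o.p. by Lemma 1 below. □

**Remark 1.** The first correction is explicit. Put $a_1=\int g^3dQ$, $a_2=\iint\psi''(x,x')g(x)g(x')\,dQ\,dQ$ and $a_3=\int\psi''(x,x)\,dQ$. Computing the terms of order $\varepsilon$ in Lemma 2 gives

$$
c_2=\frac{a_1(2z^2+1)}{6\sigma^2}+\frac{a_2(z^2+1)}{2\sigma^2}-\frac{a_3}2 .
$$

The corresponding coefficient of the Dirichlet posterior quantile is $c_2+b$, where

$$
b=\int g\,d\alpha+a_3-\frac{a_1+2a_2}{2\sigma^2}.
$$

Under (A) and (C), the Dirichlet bound therefore has coverage $\gamma+\varepsilon\phi(z)b/\sigma+o(\varepsilon)$, with $z=\Phi^{-1}(\gamma)$ and $b,\sigma$ evaluated at $Q_{\rm tr}$. For a single target, the tilt that removes this term is $1-b\sigma^{-2}\int g\,dQ^{(2)}$.

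## 6. Proofs of results in Sections 3 and 4

### 6.1. An expansion common to sampling and posterior distributions

Let $\xi_0,\dots,\xi_n$ be independent random finite measures whose total masses have uniformly bounded moments of each order. Put

$$
\Lambda=\frac1n\sum_{i=0}^n\xi_i,\qquad\lambda=\frac1n\sum_{i=1}^n\mathrm E\xi_i,\qquad\mathbb G=\sqrt n(\Lambda-\lambda)=\varepsilon\sum_{i=0}^n\bar\xi_i,
$$

where $\bar\xi_0=\xi_0$ and $\bar\xi_i=\xi_i-\mathrm E\xi_i$ for $i\ge1$. We use two settings.

(S) *Sampling.* Here $\xi_0=0$ and $\xi_i=\delta_{X_i}$, so that $\Lambda=Q_n$ and $\lambda=Q_{\rm tr}$.

(P) *Posterior.* The data are fixed and distinct, and the measures live on two copies of $\mathcal X$:

$$
\xi_i=(E_i\delta_{X_i},\tfrac12E_i^2\delta_{X_i}),\qquad\xi_0=\Big(G,\tfrac12\sum_xG\{x\}^2\delta_x\Big).
$$

Thus $\lambda=(Q_n,Q_n)$. Write $\Lambda=(\mu_1,\mu_2)$ and $\mathbb G=(\mathbb G_1,\mathbb G_2)$. Almost surely $G$ has no atom at a data point, so the draw (4) satisfies

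$$
Q=\mu_1/|\mu_1|,\qquad Q^{(2)}=\mu_2/|\mu_2|,\qquad N/n=|\mu_1|^2/|\mu_2|. \tag{8}
$$

In this setting localization also includes a cutoff in $|\mu_2|$.

The constants in the next two lemmas depend only on the bounds assumed in them. In (P) they do not otherwise depend on the data. The first lemma is proved by a deletion argument; see Chassagneux et al. (2022) for related estimates.

**Lemma 1.** *If $h$ is globally smooth, then $\int h(\lambda+s(\Lambda-\lambda);\cdot)\,d\mathbb G^{\otimes a}$ is bounded in every $L^p$, uniformly in $n$ and $s\in[0,1]$. Consequently, for a globally smooth functional $F$ and every $K$,*

$$
F(\Lambda)=\sum_{a<K}\frac{\varepsilon^a}{a!}\int F^{(a)}(\lambda)\,d\mathbb G^{\otimes a}+O(\varepsilon^K)\quad\text{in every }L^p. \tag{9}
$$

**Proof.** An even power of the integral has the same form, so it suffices to bound the expectation. Expand $\mathbb G^{\otimes a}$ as a sum over index tuples. Suppose that exactly $b$ nonzero indices occur just once in a tuple. If any of the corresponding $\xi_i$ is deleted from the argument of $h$, the term has mean zero.

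We may therefore replace $h$ by its alternating sum over all such deletions. This $b$-fold difference is at most $n^{-b}$ times a variable with bounded moments. There are $O(n^{b+(a-b)/2})$ such tuples, so their total contribution is $O(\varepsilon^an^{(a-b)/2})=O(1)$. Taylor's formula with integral remainder gives (9). □

In particular, $|F(\Lambda)-F(\lambda)|\le n^{-1/4}$ w.o.p. Applied to a cutoff function, this shows that $\Lambda\in\mathcal U_J(\eta)$ w.o.p., uniformly over $\lambda\in\mathcal U_J(2\eta)$, with the evident analogue in (P). Localization thus changes probabilities by $O(n^{-\infty})$.

A *polynomial in $\mathbb G$* is a finite sum of integrals $\int h\,d\mathbb G^{\otimes a}$ with bounded, non-random kernels. Let $\mathcal C_b$ be the average over $1\le i\le n$ of the $b$th cumulant measures of $\bar\xi_i$, and let $\mathcal C^0_b$ be that of $\xi_0$. Then $\mathcal C_1=0$.

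Integration against these measures is a linear combination of simple operations: one identifies variables, and integrates the remaining ones against $Q_{\rm tr}$ in (S), or against $Q_n$ or $\alpha$ in (P). For $\xi_0$ this follows from the Poisson representation of the gamma process. We call the results of these operations *contractions*. We write $\mathrm E^*$ for expectation when $\mathbb G$ is replaced by a centred Gaussian process with covariance $\mathcal C_2$, and $\mathrm{He}_a$ for the monic Hermite polynomials.

**Lemma 2.** *Let $g$ be bounded, with $\sigma^2=\mathcal C_2(g,g)$ bounded away from zero. Let $w\ge0$, and suppose that, in every $L^p$,*

$$
Z=\mathbb Gg+\sum_{q=1}^K\varepsilon^qV_q+O(\varepsilon^{K+1}),\qquad w=1+\sum_{q=1}^K\varepsilon^qW_q+O(\varepsilon^{K+1}),
$$

*where the $V_q$ and $W_q$ are polynomials in $\mathbb G$. Suppose also that, for each $\delta>0$,*

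$$
\sup_{n^\delta\le|u|\le n^K}|\mathrm E\,we^{\mathrm iuZ}|=O(n^{-K}). \tag{10}
$$

*Then, uniformly in $x$,*

$$
\frac{\mathrm E\,w1\{Z\le\sigma x\}}{\mathrm E\,w}=\Phi(x)+\phi(x)\sum_{1\le q<K}\varepsilon^qe_q(x)+O(\varepsilon^K).
$$

*Each $e_q$ is a polynomial. Its coefficients are polynomials in $1/\sigma$ and in contractions of products of $g$ and the kernels of $V_1,\dots,V_q,W_1,\dots,W_q$.*

*The dependence of $e_q$ on $W_q$ is affine. If $W_q$ is increased by a term $W'$ with $\mathrm E^*W'e^{\mathrm iu\mathbb Gg}=(\mathrm iu)^ae^{-\sigma^2u^2/2}$, $a\ge1$, then $e_q$ changes by $-\sigma^{-a}\mathrm{He}_{a-1}$. If this expectation vanishes identically, $e_q$ is unchanged.*

**Proof.** Expand $\exp\{\mathrm iu(Z-\mathbb Gg)\}$ to order $K$ and multiply by the expansion of $w$. Up to an error $O(\varepsilon^{K+1}(1+|u|)^C)$, this reduces $\mathrm E\,we^{\mathrm iuZ}$ to a finite sum of terms $\varepsilon^q(\mathrm iu)^c\,\mathrm E\,Ve^{\mathrm iu\mathbb Gg}$, with $V$ a polynomial in $\mathbb G$.

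For $|u|\le n^{1/12}$, each $\mathrm E\exp(\mathrm i\varepsilon u\bar\xi_ig)$ is close to one. We can thus form the complex measure with density $e^{\mathrm iu\mathbb Gg}/\mathrm Ee^{\mathrm iu\mathbb Gg}$, which is again a product measure. Under it, the mean of $\mathbb G^{\otimes a}$ is the sum, over partitions of $\{1,\dots,a\}$, of tensor products of cumulant measures. By Taylor expansion in $\varepsilon u$, the cumulant measure of order $b$ is

$$
\sum_{c=0}^{K+2}\frac{(\mathrm iu)^c}{c!}\big(\varepsilon^{b+c-2}\mathcal C_{b+c}+\varepsilon^{b+c}\mathcal C^0_{b+c}\big)(\cdot,g^{\otimes c})+O\big(\varepsilon^{K+1}(1+|u|)^{K+3}\big)
$$

in total variation norm. For $b=0$, with $\mathcal C_0=\mathcal C_0^0=0$, the same formula gives $\log\mathrm Ee^{\mathrm iu\mathbb Gg}$.

Only nonnegative powers of $\varepsilon$ occur, and the terms of order zero are the Gaussian ones. After division by $\mathrm E\,w$ we obtain

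$$
\frac{\mathrm E\,we^{\mathrm iuZ}}{\mathrm E\,w}=e^{-\sigma^2u^2/2}\Big\{1+\sum_{q=1}^K\varepsilon^q\mathcal P_q(\mathrm iu)\Big\}+O\big(\varepsilon^{K+1}(1+|u|)^C\big).
$$

The $\mathcal P_q$ are polynomials with $\mathcal P_q(0)=0$. The term $W_q$ enters $e^{-\sigma^2u^2/2}\mathcal P_q$ only through $\mathrm E^*(W_q-\mathrm E^*W_q)e^{\mathrm iu\mathbb Gg}$. The function $(\mathrm iu)^ae^{-\sigma^2u^2/2}$ is the Fourier–Stieltjes transform of $x\mapsto-\sigma^{-a}\mathrm{He}_{a-1}(x/\sigma)\phi(x/\sigma)$. This defines the $e_q$ and proves their stated properties.

Now apply Esseen's smoothing inequality (Feller, 1971, Section XVI.3) with cutoff $n^K$. For $|u|\le n^{-K}$ the two transforms differ by $O(|u|)$. For $n^{-K}\le|u|\le n^\delta$ use the last display, with $\delta$ so small that $n^{C\delta}\log n=O(\sqrt n)$. On the remaining range use (10). The total error, including the term $q=K$, is $O(\varepsilon^K)$. □

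### 6.2. Proofs of Theorem 1 and Corollary 1

Positivity of $\sigma$ follows from (2) and (C). After localization, (9) expands $Z=\sqrt n\{\Psi_n(Q_n)-\Psi_n(Q_{\rm tr})\}$ as required in Lemma 2, with $w=1$ and with $V_q$ involving only $\psi,c_1,\dots,c_q$. Contractions in (S) preserve smoothness and invariance. Theorem 1 therefore follows once we prove that, for $0<\delta\le1/20$ and every $K$,

$$
\sup_{n^{1/2+\delta}\le\omega\le n^K}\big|\mathrm E\,e^{\mathrm i\omega\Psi_n(Q_n)}\big|=O(n^{-\infty}). \tag{11}
$$

Here $\Psi_n=\psi+\varepsilon F_n$, and $\psi$ and $F_n$ are globally smooth and invariant, with bounds free of $n$.

Fix a cause $j'\ge1$. Define the Thue–Morse words in the letters $j'$ and $0$ by concatenation:

$$
\mathsf a_1=(j'),\quad\mathsf b_1=(0),\qquad\mathsf a_{m+1}=\mathsf a_m\mathsf b_m,\quad\mathsf b_{m+1}=\mathsf b_m\mathsf a_m.
$$

Every word of length less than $m$ occurs equally often as a subsequence of $\mathsf a_m$ and of $\mathsf b_m$. This is classical (Manvel et al., 1991), and follows by induction on splitting an occurrence between the two halves.

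A *block* is a set of $2^{m-1}$ observations in $(0,t)$ that are consecutive in time. For a block $B$, let $\Delta_BF$ be the value of $F(Q_n)$ when the types in $B$ spell $\mathsf a_m$, minus its value when they spell $\mathsf b_m$. The times are held fixed.

Let $S_B$ and $y_B$ be the Kaplan–Meier estimate and the fraction at risk just before $B$. Let $\rho_B$ be the Aalen–Johansen probability of failing from cause $j$ by time $t$, given survival past $B$.

**Lemma 3.** *Let the observed times be distinct and let $F$ be globally smooth and invariant. Whatever the other types are, the following hold.*

(i) *For disjoint blocks, $|\Delta_{B_1}\cdots\Delta_{B_q}F|\le C_qn^{-mq}$.*

(ii) *If the disjoint blocks $B$ and $B'$, together with the observations between them, comprise $\ell$ observations, then $|\Delta_BF-\Delta_{B'}F|\le C\ell n^{-m-1}$.*

(iii) *If $Q_n(T>\tau)>\eta$, then, for a constant $\beta_m\ne0$,*

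$$
n^m\Delta_B\psi=O(n^{-1})+\beta_m\frac{S_B}{y_B^m}\times\begin{cases}-(1-\rho_B),&j'=j,\\ \rho_B,&j'\ne j.\end{cases}
$$

**Proof.** Let $\nu_B$ be the counting measure of $B$. Suppose that $\mu$ has no mass in an open time interval containing $B$. By invariance, $F^{(a)}(\mu;x_1,\dots,x_a)$ depends on points of this interval only through their types and order pattern. Hence $\int F^{(a)}(\mu)\,d\nu_B^{\otimes a}$ is a linear function of the counts of subsequences of length at most $a$. For $a<m$ it is annihilated by $\Delta_B$.

For (i), let $\mu$ be the part of $Q_n$ outside the blocks, and put $f(s_1,\dots,s_q)=F(\mu+\sum_hs_h\nu_{B_h}/n)$. Let $\mathsf T_h$ take the Taylor polynomial of degree $m-1$ in $s_h$ at zero. We have just shown that $\Delta_{B_h}\mathsf T_hf=0$, identically in the other variables. So $f$ may be replaced by $\prod_h(1-\mathsf T_h)f$. This is bounded by the supremum of $|\partial_1^m\cdots\partial_q^mf|$, which is $O(n^{-mq})$.

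For (ii), let $\mu$ be $Q_n$ with the $\ell$ observations removed. The argument for (i) applies to $F'(\cdot;x)$ when $x$ lies outside the time span of $B$. Restoring the removed observations outside $B$ therefore changes $\Delta_BF(\mu+\nu_B/n)$ by $O(\ell n^{-m-1})$. The same holds for $B'$. By invariance, $\Delta_BF(\mu+\nu_B/n)=\Delta_{B'}F(\mu+\nu_{B'}/n)$.

For (iii), put $Y=ny_B$. Let $v$ be the product of $1-1/(Y-i)$ over the positions $i\in\{0,\dots,2^{m-1}-1\}$ of the failures in $B$. Apart from the incidence accumulated before $B$, the estimator is $S_B(1-v+v\rho_B)$ if $j'=j$, and $S_Bv\rho_B$ otherwise.

Let $f(x)=\log\{1-1/(Y-x)\}$. By the recursion for the words, $\Delta_B\log v$ is, up to sign, the iterated difference of $f$ at zero with steps $1,2,\dots,2^{m-2}$; for $m=1$ it is $f(0)$. On $[0,2^{m-1}]$ we have $f^{(m-1)}=-(m-1)!\,Y^{-m}\{1+O(1/n)\}$. Since $v=1+O(1/n)$, it follows that $\Delta_Bv=\beta_mY^{-m}\{1+O(1/n)\}$ with $\beta_m\ne0$. □

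**Lemma 4.** *Let $f$ be a real function of $M\le n$ independent variables with values in $\{0,1\}$, each value having probability at least $c>0$. Let $\Delta_h$ be the difference in the $h$th variable, and let $m\ge1$ and $0<\omega\le n^K$. Suppose that all differences in $q$ distinct variables are bounded by $C_q\omega n^{-mq}$, and that*

$$
\omega Mn^{-2m}\le n^{-1/4},\qquad\sum_h\operatorname{dist}(\mathrm E\Delta_hf,2\pi\mathbb Z)^2\ge cn^\delta.
$$

*Then $\mathrm Ee^{\mathrm if}=O(n^{-\infty})$.*

**Proof.** Let $f=\sum_qf_q$ be the orthogonal decomposition by degree. Parseval's identity gives, for $q\ge1$,

$$
\Big\|\sum_{q'\ge q}f_{q'}\Big\|_2\le C_q'\,\omega\,(M^{1/2}n^{-m})^q.
$$

As $M^{1/2}n^{-m}\le n^{-1/2}$, the terms of degree above a fixed $q_0$ can be discarded with an error smaller than any prescribed power of $n$. The sum $f_*=f_2+\dots+f_{q_0}$ has $L^2$ norm $O(n^{-1/4})$. By hypercontractivity for polynomials of bounded degree (O'Donnell, 2014, Chapter 10), the same is true in every $L^p$. We may thus replace $e^{\mathrm if_*}$ by a Taylor polynomial of fixed degree, again with any prescribed polynomial error.

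That polynomial has $n^{O(1)}$ monomials, each with a coefficient of size $n^{O(1)}$ and a bounded number of variables. In the expectation of such a monomial times $e^{\mathrm if_1}$, every other variable contributes a factor of modulus at most $\exp\{-c'\operatorname{dist}(\mathrm E\Delta_hf,2\pi\mathbb Z)^2\}$. Each expectation is therefore $O(e^{-c''n^\delta})$. □

We now prove (11). Condition on the observed times. Then the types are independent, and on $I$ each type has probability bounded away from zero. For a small $\eta>0$, w.o.p. we have $Q_n(T>\tau)>\eta$ and $Q_n(T\in I)>\eta$.

Divide the observations in $I$ into consecutive blocks, and designate some of the blocks as candidates. A candidate is a *switch* if it spells $\mathsf a_m$ or $\mathsf b_m$. Candidates are switches independently, with probabilities bounded below. Condition further on the set of switches and on all types outside them. The states of the switches remain independent, and each state has probability bounded below.

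By Lemma 3(i), there is $\kappa_1\in(0,1)$ such that $\kappa_1n^m|\Delta_B\Psi_n|\le1$ for all $m\le K$. The frequencies in (11) are covered by the following two ranges, for $m=1,\dots,K$.

*Range 1: $n^{m-1/2+\delta}\le\omega\le\kappa_1n^m$.* Take $j'=j$, and let all blocks be candidates. W.o.p. the number of switches is of order $n$. Keep the first

$$
M=\lceil n^\delta(n^m/\omega)^2\rceil\le2n^{1-\delta}
$$

switches and condition on the others.

Both $S_B$ and $1-\rho_B$ are at least $\eta$, because a Kaplan–Meier survival probability is at least the corresponding ratio of risk sets. Also $\varepsilon\Delta_BF_n=O(n^{-m-1/2})$. Lemma 3(iii) then shows that $\omega\Delta_B\Psi_n$ has constant sign, and modulus between $c\omega n^{-m}$ and one. Moreover, $\omega Mn^{-2m}\le2n^\delta/\omega\le2n^{-1/2}$. Lemma 4 applies to $f=\omega\Psi_n(Q_n)$.

*Range 2: $\kappa_1n^m\le\omega\le n^{m+1/2+\delta}$.* Choose $s_1<s_2$ in $I$ with $Q_{\rm tr}(s_1<T<s_2)>0$. Let $S,y,\rho$ be the population versions of $S_B,y_B,\rho_B$. Censoring has positive probability between $s_1$ and $s_2$, so $S/y^m$ is strictly larger at $s_2$ than at $s_1$. Hence at least one of $S(1-\rho)/y^m$ and $S\rho/y^m$ differs at these two times. If $k=1$, the first does, since $S(1-\rho)$ is then constant. Choose $j'$ accordingly.

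Let every $\lceil n^{1/3}\rceil$th block be a candidate. W.o.p. there are of order $n^{2/3}$ switches, and no run of more than $Cn^{1/3+\delta}$ observations in $I$ avoids them. Put $a_B=\omega\,\mathrm E\Delta_B\Psi_n$, the expectation being over the states of all switches. By Lemma 3(ii), the values $a_B$ at consecutive switches differ by $O(n^{-1/6+2\delta})$.

By Lemma 1, the estimates of $S,y,\rho$ at $s_1$ and $s_2$ are w.o.p. within $o(1)$ of their limits. Changing one type, or moving past one observation, changes them by $O(1/n)$. So the same approximation holds at the switches nearest in rank to $s_1$ and $s_2$, whatever the states of all switches. By Lemma 3(iii), the values of $a_B$ at these two switches differ by at least a constant $\kappa_2\in(0,1)$.

The sequence $a_B$ thus crosses an interval of length $\kappa_2$ in steps tending to zero. Some switch has $\operatorname{dist}(a_B,2\pi\mathbb Z)\ge\kappa_2/3$. Select $M=\lceil n^\delta\rceil$ consecutive switches including this one. Since $n^{-1/6+3\delta}\to0$, all of them have $\operatorname{dist}(a_B,2\pi\mathbb Z)\ge\kappa_2/4$.

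Now condition on the states of the unselected switches. Each of them affects $\omega\Delta_B\Psi_n$ by $O(\omega n^{-2m})$, by Lemma 3(i). By the bounded differences inequality, the conditional means of $\omega\Delta_B\Psi_n$ at the selected switches differ from $a_B$ by at most

$$
\omega n^{-2m}n^{1/3+\delta}\le n^{-1/6+2\delta}
$$

w.o.p. Finally, $\omega Mn^{-2m}\le2n^{-2/5}$. Lemma 4 applies again.

All estimates are uniform in $\omega$. This proves (11) and Theorem 1. □

**Proof of Corollary 1.** Apply Theorem 1 with $c_q=c_q(z;\cdot)$. The event in question is $\{Z\ge-\sigma x\}$, where

$$
x=z+\sum_{q=2}^r\varepsilon^{q-1}c_q(z;Q_{\rm tr})/\sigma.
$$

Expanding around $x=z$, its probability is

$$
\Phi(z)+\phi(z)\sum_{1\le q<r}\varepsilon^q\{c_{q+1}(z;Q_{\rm tr})/\sigma+f_q(z;Q_{\rm tr})\}+O(\varepsilon^r).
$$

Here $f_q$ is a polynomial in $z$ with invariant smooth coefficients, determined by $\psi,c_1,\dots,c_q$. Define recursively $c_{q+1}=-\sigma f_q$, extending from probability measures through $\mu\mapsto\mu/|\mu|$. □

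### 6.3. Proof of Theorem 2

We work in setting (P). Let $\mathcal B$ be the algebra generated by the variables $F(\Lambda)$ and $\varepsilon^{-1}\{F(\Lambda)-F(\lambda)\}$, with $F$ globally smooth and bounds free of $n$. By Lemma 1, its elements are bounded in every $L^p$.

After localization, $Z_l=\sqrt n\{\psi_l(Q)-\psi_l(Q_n)\}$ belongs to $\mathcal B$. So does every tilt (5). This follows from (8), because $\int g_l(Q;x)Q^{(2)}(dx)$ vanishes at $\Lambda=\lambda$. The bounds are uniform in $s_0=\log n-L$.

**Lemma 5.** *Suppose $Q_n\in\mathcal U_{\{\psi_l\}}(\eta)$. For $B\in\mathcal B$, $|u|\ge1$ and every $K$,*

$$
|\mathrm EBe^{\mathrm iuZ_l}|\le C_K(|u|^{-K}+n^{-K}).
$$

**Proof.** Put $b_i=g_l(Q_n;X_i)$ and $\mathcal D=\varepsilon\sum_ib_iE_i\,\partial/\partial E_i$. Integration by parts gives $\mathrm E\mathcal Dh=\mathrm EhY$ for the variables $h$ used below, where $Y=\varepsilon\sum_ib_i(E_i-1)\in\mathcal B$. Moreover,

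$$
\mathcal DF(\Lambda)=\varepsilon\int\tilde b(x)F'(\Lambda;x)\,\Lambda(dx),
$$

where $\tilde b$ equals $b_i$ at the first copy of $X_i$, $2b_i$ at the second copy, and zero elsewhere. So $\mathcal D$ maps $\mathcal B$ into itself. Also $\mathcal DZ_l=F_0(\Lambda)$ for a globally smooth $F_0$ with $F_0(\lambda)=\sigma_l^2(Q_n)>\eta$.

Let $f$ be a $C^\infty$ function that vanishes below $\eta/3$ and equals $1/x$ above $\eta/2$. Then $f(F_0)F_0=1$ w.o.p., and hence

$$
\mathrm EBe^{\mathrm iuZ_l}=\frac1{\mathrm iu}\,\mathrm E\big[\{Bf(F_0)Y-\mathcal D(Bf(F_0))\}e^{\mathrm iuZ_l}\big]+O(n^{-\infty}).
$$

The expression in braces belongs to $\mathcal B$. Iterate $K$ times. □

*Step 1: the defects of a tilt.* Consider a tilt $W$ with $J$-smooth coefficients, where $\psi_l\in J$. Let $w$ take values in $[2/3,4/3]$ and coincide with $W$ w.o.p. Lemmas 1 and 5 verify the hypotheses of Lemma 2 for $(Z_l,w)$. Evaluate the resulting expansion at $\sigma_lx=\sum_{q\le r}\varepsilon^{q-1}c_{l,q}(z;Q_n)$, and expand around $x=z$. This gives

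$$
\frac{\mathrm E\,w1\{\psi_l(Q)\le\Psi_{l,n,r}(z)\}}{\mathrm E\,w}=\Phi(z)+\phi(z)\sum_{1\le q<r}\varepsilon^qd_{l,q}(z;Q_n,s_0)+O(\varepsilon^r). \tag{12}
$$

The remainder is uniform over $Q_n\in\mathcal U_J(\eta)$, $s_0\in\mathbb R$ and bounded $z$.

We call $d_{l,q}$ a *defect*. It is a polynomial in $z$, and it does not depend on $r>q$. Its coefficients are built from contractions of derivatives at $(\lambda,s_0)$, so they have the smoothness required in (5). It involves only $H_1,\dots,H_q$, and its value at $s_0$ depends only on these polynomials for $s$ near $s_0$.

*Step 2: removing defects.* The polynomial $H_q$ enters the term $W_q$ of Lemma 2 as $H_q(U^0;Q_n,s_0)$, and does not enter earlier terms. Here

$$
U^0_l=(\mathbb G_2-\mathbb G_1)g_l
$$

is the leading term of $U_l$. The leading term of $Z_l$ is $\mathbb G_1g_l$. For a standard exponential variable $E$,

$$
\operatorname{var}(E^2/2-E)=2,\qquad\operatorname{cov}(E^2/2-E,\,E)=1.
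$$

Fix $m$. Put $R=\Sigma_m^{-1}(U_1,\dots,U_m)^{\rm t}$ and $v_l=2(\Sigma_m^{-1})_{ll}$. Under $\mathrm E^*$, the leading term $R_l^0$ of $R_l$ has variance $v_l$. Its covariance with $\mathbb G_1g_{l'}$ is $1\{l=l'\}$, for $l,l'\le m$.

Define $\mathrm{He}_a(x;v)$ by $e^{\theta x-v\theta^2/2}=\sum_a\theta^a\mathrm{He}_a(x;v)/a!$. Then, for $a\ge1$,

$$
\mathrm E^*\,\mathrm{He}_a(R_l^0;v_l)\,e^{\mathrm iu\mathbb G_1g_{l'}}=1\{l=l'\}\,(\mathrm iu)^ae^{-\sigma_l^2u^2/2}.
$$

By Lemma 2, adding $b(Q,s)\mathrm{He}_a(R_l;v_l)$ to $H_q$ changes $d_{l,q}$ by $-b\,\sigma_l^{-a}\mathrm{He}_{a-1}(z)$. It changes neither $d_{l',q}$ for the other $l'\le m$, nor any defect of lower order.

The Hermite polynomials form a basis. Proceeding through $q=1,\dots,m$, we can therefore correct any tilt so that

$$
d_{l,q}=0\qquad\text{for all }l\le m,\ q\le m. \tag{13}
$$

If the original tilt already satisfies (13) for $s$ in an open interval, the correction vanishes on that interval, by induction on $q$.

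Let $W^{(m)}$ be the tilt obtained by correcting the constant $1$. It does not depend on $s$. Let $\chi$ be a $C^\infty$ function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Correct

$$
\{1-\chi(s)\}W^{(m)}+\chi(s)W^{(m+1)}
$$

so that it satisfies (13), and call the result $\widetilde W^{(m)}$. It equals $W^{(m)}$ for $s<1/3$ and $W^{(m+1)}$ for $s>2/3$.

*Step 3: a single prior.* We shall choose constants $L_m$ with $L_{m+1}>L_m+2$. Suppose that $Q$ is discrete and $L_m\le\log N<L_{m+1}$. Put

$$
w(Q)=\widetilde W^{(m)},\qquad\text{evaluated with }s=\log N-L_m,
$$

provided that $Q\in\bigcup_\eta\mathcal U_{m+1}(\eta)$ and that this value lies within $\zeta/3$ of one. In all other cases put $w(Q)=1$. The prior $d\Pi\propto w\,d\Pi_0$ has density between $1-\zeta$ and $1+\zeta$.

Let $\Gamma_m$ be the Gram matrix of the indicators of $(0,t_l]\times\{j_l\}$, $l\le m$, with respect to Lebesgue measure times counting measure. It is positive definite. Under (A) and (B), inequality (2) gives $\Sigma_m(Q_{\rm tr})\ge\kappa^2\Gamma_m$ for all $m$, after decreasing $\kappa$ if necessary. Set

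$$
\eta_m=\tfrac13\min\{m^{-1},\ m^{-2(m+2)}\det\Gamma_{m+2}\}.
$$

Then every such $Q_{\rm tr}$ belongs to $\mathcal U_{m+2}(2\eta_m)$ for all sufficiently large $m$.

Suppose that $L_m\le\log n<L_{m+1}$ and $Q_n\in\mathcal U_{m+2}(\eta_m)$. Consider the posterior event

$$
Q\in\mathcal U_{m+2}(\eta_m/2),\qquad|\log(N/n)|<1/4,\qquad|\widetilde W^{(m)}-1|\le\zeta/3.
$$

On this event $w=\widetilde W^{(m)}$, because consecutive tilts agree near the points $L_m$ and $L_{m+1}$. By Lemma 1 the event holds w.o.p., with constants that do not depend on the sequence $(L_m)$.

From (12), (13) and Lemma 1 we now obtain a constant $C_m$, also free of that sequence, with three properties.

1. For $l,r\le m$ and $z_0\le m$, the left side of (6) is at most $C_m\varepsilon^r$.
2. The total variation distance between the two posteriors is at most $C_m\varepsilon$, since $\mathrm E|w-1|=O(\varepsilon)$.
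3. For every $Q_{\rm tr}\in\mathcal U_{m+2}(2\eta_m)$, the sampling probability that $Q_n\notin\mathcal U_{m+2}(\eta_m)$ is at most $C_m\varepsilon^m$.

Choose $L_m\ge4\log C_m$. Then $C_m\le n^{1/4}$ for the index $m=m(n)$ determined by $L_m\le\log n<L_{m+1}$. Under (A) the data are almost surely distinct. Since $m(n)\to\infty$, the three properties give both conclusions of Theorem 2. □

## 7. Concluding remarks

Within the nonparametric competing risks model, and under (A)–(C), the order of accuracy of credible bounds for a CIF is not limited by the Bayesian form of the procedure. A fixed prior can match to every order, although the model has no group structure producing an exact pivot and the censoring distribution is unknown. Theorem 2 also shows that a prior's higher-order behaviour cannot be read off from bounds on its density: priors within a factor $1\pm\zeta$ of the same Dirichlet process realize all the expansions allowed there.

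Theorem 3 is asymptotic. Its constants depend on the true distribution, the target and the level, and the thresholds $L_m$ are not explicit. It concerns each of countably many times separately, and is not a statement about simultaneous bands. For finitely many targets and a fixed order, the single tilt $W^{(m)}$, truncated to stay near one, suffices. It can be applied by reweighting draws from (4). We have not studied its small-sample behaviour.

The prior $\Pi$ is not confined to the semiparametric model of De Blasi and Hjort (2009). Its bounds are valid whether or not their parametric form for the cause-specific conditional probabilities is correct, but they forgo the efficiency that this form provides. Whether a prior supported on that model can match to all orders remains open. The estimator there depends on the failure times themselves, so the argument of Section 6.2 would have to be modified.

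## References

Andersen, P.K., Borgan, Ø., Gill, R.D., Keiding, N., 1993. Statistical Models Based on Counting Processes. Springer, New York.

Babu, G.J., 1991. Asymptotic theory for estimators under random censorship. Probab. Theory Related Fields 90, 275–290.

Castillo, I., van der Pas, S., 2021. Multiscale Bayesian survival analysis. Ann. Statist. 49, 3559–3582.

Chassagneux, J.-F., Szpruch, L., Tse, A., 2022. Weak quantitative propagation of chaos via differential calculus on the space of measures. Ann. Appl. Probab. 32, 1929–1969.

Chen, K., Lo, S.-H., 1996. On bootstrap accuracy with censored data. Ann. Statist. 24, 569–595.

Datta, G.S., 1996. On priors providing frequentist validity of Bayesian inference for multiple parametric functions. Biometrika 83, 287–298.

Datta, G.S., Mukerjee, R., 2004. Probability Matching Priors: Higher Order Asymptotics. Springer, New York.

De Blasi, P., Hjort, N.L., 2009. The Bernstein–von Mises theorem in semiparametric competing risks models. J. Statist. Plann. Inference 139, 2316–2328.

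Duanmu, H., Roy, D.M., Smith, A., 2020. Existence of matching priors on compact spaces. arXiv:2011.03655.

Fang, K.-T., Mukerjee, R., 2006. Empirical-type likelihoods allowing posterior credible sets with frequentist validity: higher-order asymptotics. Biometrika 93, 723–733.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, vol. II, second ed. Wiley, New York.

Ferguson, T.S., 1973. A Bayesian analysis of some nonparametric problems. Ann. Statist. 1, 209–230.

Gill, R.D., Johansen, S., 1990. A survey of product-integration with a view toward application in survival analysis. Ann. Statist. 18, 1501–1555.

Hall, P., 1983. Inverting an Edgeworth expansion. Ann. Statist. 11, 569–576.

Hjort, N.L., 1990. Nonparametric Bayes estimators based on beta processes in models for life history data. Ann. Statist. 18, 1259–1294.

Kim, Y., Lee, J., 2004. A Bernstein–von Mises theorem in the nonparametric right-censoring model. Ann. Statist. 32, 1492–1512.

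Lai, T.L., Wang, J.Q., 1993. Edgeworth expansions for symmetric statistics with applications to bootstrap methods. Statist. Sinica 3, 517–542.

Manvel, B., Meyerowitz, A., Schwenk, A., Smith, K., Stockmeyer, P., 1991. Reconstruction of sequences. Discrete Math. 94, 209–219.

Mukerjee, R., 2008. Data-dependent probability matching priors for empirical and related likelihoods. IMS Collections 3, 60–70.

O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press, Cambridge.

Peers, H.W., 1965. On confidence points and Bayesian probability points in the case of several parameters. J. Roy. Statist. Soc. Ser. B 27, 9–16.

Rosa, P., 2026. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Sweeting, T.J., 2001. Coverage probability bias, objective Bayes and the likelihood principle. Biometrika 88, 657–675.

Welch, B.L., Peers, H.W., 1963. On formulae for confidence points based on integrals of weighted likelihoods. J. Roy. Statist. Soc. Ser. B 25, 318–329.

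Weng, C.-S., 1989. On a second-order asymptotic property of the Bayesian bootstrap mean. Ann. Statist. 17, 705–710.

Withers, C.S., 1983. Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. Ann. Statist. 11, 577–587.

Yang, Y., Cheng, G., Dunson, D.B., 2015. Semiparametric Bernstein–von Mises theorem: second order studies. arXiv:1503.04493.
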